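# Reducing Structure Learning to Two-Sample Structural Change Detection in Ising and Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from two Markov random fields, structural change detection asks whether their graphs agree. Gangrade, Nazer and Saligrama suggested that for bounded-degree Ising and Gaussian models this takes as many samples as learning the graphs, and asked which graph classes behave in this way. We show that every class does, up to a small enlargement of the class, by turning an arbitrary change detector into a structure learner.

For Ising models the enlargement edits one edge, and the reduction loses a logarithmic factor. We show that this factor can be necessary, and that it disappears if the learner may abstain. For Gaussian models the enlargement doubles the graph and takes disjoint unions, and the reduction loses only a universal constant factor and an additive logarithm. This holds even if the detector is promised that polynomially many edges have changed. The Gaussian result rests on a new dimension-free blowing-up inequality, which shows that for centred Gaussian data a very small error of one kind can be traded for small errors of both kinds.

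## 1 Introduction

A Markov random field (MRF) on $p$ variables records its conditional independences in a graph. Recovering this graph from samples is the *structure learning* problem. Its sample complexity has been studied one graph class at a time, both for Ising models [SW12, Tan+14, SC16] and for Gaussian models [WWR10, MVL20].

In many experiments one has data from two conditions, and only wants to know whether the graph is the same in both. This is *structural change detection*. It can be solved by learning both graphs, but since the answer is a single bit, one may hope to do much better.

Gangrade, Nazer and Saligrama [GNS17] proved lower bounds for change detection on graphs of degree at most $d$ that resemble the lower bounds for structure learning. They took this as evidence, though not proof, that the two problems are equally hard there. They asked for which graph classes this equivalence holds, and expected it to fail for some, because of the direct change estimators of [ZCL14, FB16, Liu+17].

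We answer this question by reduction, without computing either sample complexity. The starting point is that a structural change detector must stay silent when the weights change and the graph does not. From samples of one unknown model, we manufacture two datasets whose graphs agree or differ according to whether a chosen pair of nodes is an edge. The detector then reports on that pair. Nothing is assumed about degrees, signs, correlation decay, incoherence or condition numbers.

Making all $\binom p2$ answers correct by repetition costs a factor $\log p$. This matters, since the sample complexities of interest are often themselves of order $\log p$. Most of the paper concerns this factor. For Gaussian models it can be removed. For Ising models it cannot in general, and detection corresponds instead to learning with abstentions.

### 1.1 Comparison to Prior Work

The closest results are [GNS17] and its sequel [GNS20]. They use explicit hard ensembles for bounded-degree graphs, forests and high-temperature ferromagnets, and compare the resulting bounds with known learning guarantees. Our theorems hold for arbitrary classes, including those whose learning complexity is unknown. They do not subsume the earlier bounds, which remain valid when the null hypothesis is equality of the two distributions, and when one dataset is unlimited. Testing in statistical distance, as in [DDK19, Bez+19], is a different problem.

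Several of our tools have precedents.

- Hiding a change among disjoint copies is the lifting device of [GNS17]. We apply it to arbitrary priors, using a truncated second moment [IS03] and the minimax theorem.
- Rejection sampling and random rotations are used in average-case reductions between statistical problems [BBH18, BB19].
- Theorem 3 plays the role of the blowing-up lemma [AGK76], and has the form of reverse hypercontractivity [Bor82], whose use in that role is due to [LHV20]. The noise operator in those inequalities needs fresh samples from the unknown distribution. Ours only recombines the data in hand.
- Klartag and Regev [KR11] prove a related sampling theorem for subsets of the sphere and random subspaces.

*Organisation:* §2 sets up the problems, §3 states and discusses the results, and §4 proves them. One Hermite calculation is deferred to the appendix.

*Notation:* Logarithms are natural. $C$ and $c$ are positive universal constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. Throughout, $p\ge2$ and $0<\delta\le1/2$. Sample complexities are at least $1$ by convention.

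## 2 Definitions and Problem Statement

### 2.1 Markov Random Fields

The Ising model with weights $\theta\in\mathbb R^{\binom p2}$ is the distribution on $\{\pm1\}^p$ given by
$$P(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big).$$
Its graph $G(P)$ is the support of $\theta$. Given $0<\alpha\le\beta$, call a weight *admissible* if it is zero or has magnitude in $[\alpha,\beta]$. Let $\mathcal I_p(\alpha,\beta)$ be the set of models with admissible weights. We write $\mathcal I(\mathcal G;\alpha,\beta)$ for those whose graph lies in a set $\mathcal G$, and $\mathcal I_{p,d}(\alpha,\beta)$ for those of degree at most $d$.

A Gaussian MRF is a centred Gaussian with positive definite precision matrix $\Theta$. Its graph is the off-diagonal support of $\Theta$. The classes $\mathcal N(\mathcal G;\gamma)$ and $\mathcal N_{p,d}(\gamma)$ are defined in the same way, with the requirement that $|\Theta_{uv}|\ge\gamma\sqrt{\Theta_{uu}\Theta_{vv}}$ on every edge.

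For a class $\mathcal M$, let $\mathcal M^{\sqcup r}$ be the class of products of $r$ members of $\mathcal M$, not necessarily equal, placed on disjoint sets of nodes.

### 2.2 Change Detection and Structure Learning

An *instance* is a pair $(P,Q)\in\mathcal M^2$. It is *null* if $G(P)=G(Q)$, and an *$s$-change* if the graphs differ in at least $s$ edges. A *change* is a $1$-change. As in [GNS17], a null instance need not have $P=Q$.

A detector receives $n$ samples from each of $P$ and $Q$, and either fires or stays silent. It may be randomised. Its risk is the largest probability of firing on a null instance, plus the largest probability of silence on an $s$-change. Let $n^s_{\rm cd}(\mathcal M)$ be the least $n$ at which risk at most $1/4$ is attainable, and let $n_{\rm cd}=n^1_{\rm cd}$.

Let $n_{\rm sl}(\mathcal M;\delta)$ be the least number of samples from which $G(P)$ can be recovered with probability at least $1-\delta$ for every $P\in\mathcal M$. Put $n_{\rm sl}(\mathcal M)=n_{\rm sl}(\mathcal M;1/16)$.

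An *abstaining learner* labels each pair of nodes "edge" or "non-edge", or leaves it unlabelled. Let $n_{\rm ab}(\mathcal M;r)$ be the least number of samples with which some such learner satisfies the following for every $P\in\mathcal M$:

- the probability that any label is wrong is at most $1/(100r)$;
- each pair is labelled with probability at least $9/10$.

Learning each component from each dataset, and firing on any disagreement, gives
$$n_{\rm cd}(\mathcal M^{\sqcup r})\le n_{\rm sl}\big(\mathcal M;\tfrac1{16r}\big),\qquad n_{\rm cd}(\mathcal M^{\sqcup r})\le n_{\rm ab}(\mathcal M;r).\tag{1}$$
In the second case the detector fires when some pair gets opposite labels, and its two error probabilities are at most $0.02$ and $0.22$. Our aim is to reverse these inequalities.

### 2.3 The Enlarged Classes

For an Ising model $P$ and a pair $e$, let $P^{e,\lambda}$ be the model obtained by adding $\lambda$ to $\theta_e$. For $\mathcal M\subset\mathcal I_p(\alpha,\beta)$, put
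$$\mathcal M^{[t]}=\{P^{e,\lambda}:P\in\mathcal M,\ e\text{ any pair},\ |\lambda|\le t\}\cap\mathcal I_p(\alpha,\beta).$$
Thus at most one weight is altered, and it remains admissible.

For a Gaussian model $P$, take independent $X,X'\sim P$ and set $Z_w=(X_w,X'_w)^\top$. Let $R$ be the rotation of the plane by $\pi/4$. For a pair $u<v$, define two models on $2p$ nodes:

- $P^{uv,+}$ is the law of $Z$ after replacing $(Z_u,Z_v)$ by $(RZ_u,RZ_v)$;
- $P^{uv,-}$ is the law of $Z$ after replacing $(Z_u,Z_v)$ by $(RZ_u,R^\top Z_v)$.

Let $\mathcal M^\sharp$ consist of all $P^{uv,\pm}$ with $P\in\mathcal M$.

## 3 Theorem Statements and Nature of Results

### 3.1 Ising Model

In Theorems 1a and 1b, $\beta\ge3\alpha$ and $\mathcal M$ is an arbitrary subset of $\mathcal I_p(\alpha,\beta)$.

**Theorem 1a.**
$$n_{\rm sl}(\mathcal M;\delta)\le Ce^{2\alpha}\log(p/\delta)\;n_{\rm cd}(\mathcal M^{[\alpha]}).$$
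*The learner calls the detector $O(p^2\log(p/\delta))$ times, and needs it to be correct only on instances in which the two models differ in one weight.*

**Theorem 1b.** *Let $n=n_{\rm cd}\big((\mathcal M^{[2\beta]})^{\sqcup r}\big)$. If $r\ge pn$, then*
$$n_{\rm cd}(\mathcal M^{\sqcup r})\le n_{\rm ab}(\mathcal M;r)\le Ce^{3\beta}\,n.$$

**Theorem 1c.** *For every large $r$ there is a class $\mathcal M\subset\mathcal I_7(1,\tfrac32\log r)$ such that*
$$n_{\rm cd}\big((\mathcal M^{[1]})^{\sqcup r}\big)\le Cr,\qquad n_{\rm sl}(\mathcal M;1/r)\ge c\,r\log r.$$

*Proof sketch:* Rejection sampling turns samples of $P$ into samples of $P^{e,\lambda}$. For a suitable $\lambda$, this alters the graph precisely when $e$ is not an edge, which gives Theorem 1a. A detector that works on $r$ copies yields one with false alarm probability about $1/r$ on a single copy. Its alarms can then be treated as certificates, which gives Theorem 1b. In Theorem 1c, a rare observation reveals the graph almost with certainty. A detector needs this observation only in a copy that has changed, while a learner needs it in every copy.

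#### 3.1.1 Remarks, and consequences for graph classes

1. Let $\mathcal G$ be any set of graphs on $p$ nodes, and let $\mathcal G^+$ be the graphs obtained by adding or deleting at most one edge. For $\alpha\le1$ and $\beta\ge3\alpha$,
$$n_{\rm cd}\big(\mathcal I(\mathcal G;\alpha,\beta)\big)\le n_{\rm sl}\big(\mathcal I(\mathcal G;\alpha,\beta)\big)\le C\log p\cdot n_{\rm cd}\big(\mathcal I(\mathcal G^+;\alpha,\beta)\big).$$
Passing to $\mathcal G^+$ raises degree, degeneracy, treewidth and genus by at most one. In particular, detection over $\mathcal I_{p,d+1}(\alpha,\beta)$ is at least as hard as learning over $\mathcal I_{p,d}(\alpha,\beta)$, up to $C\log p$.

2. Because of the last clause of Theorem 1a, a promise that the change is sparse does not avoid this lower bound. This is consistent with direct change estimation. Those methods estimate the difference of the two weight vectors, and that difference does not say whether an edge has appeared or has only become stronger.

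3. By Theorem 1b, in the setting of that theorem and at a constant factor for bounded $\beta$, a detector yields a learner that reports no false edges with high probability and finds most edges in expectation. Theorem 1c shows that finding the rest can cost the full logarithmic factor.

4. Some enlargement is necessary. Fix a matching with $m$ edges, and a binary code of length $m$ with distance at least $m/4$ and $2^{cm}$ words. Each word selects the edges that receive weight $m^{-1/4}$. One sample carries information $O(\sqrt m)$, so Fano's inequality gives $n_{\rm sl}\ge c\sqrt m$. On the other hand, consider the split-sample unbiased estimate of the squared distance between the two vectors of edge correlations. Its mean is $0$ on null instances and at least $c\sqrt m$ on changes, and its variance is $O(m/n^2+\sqrt m/n)$. Hence $n_{\rm cd}=O(1)$.

### 3.2 Gaussian MRFs

Here $\mathcal M$ is an arbitrary class of Gaussian MRFs on $p$ nodes.

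**Theorem 2a.**
$$n_{\rm sl}(\mathcal M;\delta)\le C\log(p/\delta)\;n_{\rm cd}(\mathcal M^\sharp).$$
*The learner calls the detector $O(p^2\log(p/\delta))$ times.*

**Theorem 2b.** *Let $0<\varepsilon<1/2$, $r\ge2$ and $1\le s\le r^{1/2-\varepsilon}$. Then*
$$n_{\rm sl}(\mathcal M;\delta)\le C_\varepsilon\left\lceil\frac{\log(p/\delta)}{\log r}\right\rceil\Big(n^s_{\rm cd}\big((\mathcal M^\sharp)^{\sqcup r}\big)+\log r\Big).$$

Combining this with (1), for $r\ge p$ and $s\le r^{1/3}$ we get
$$n_{\rm cd}(\mathcal M^{\sqcup r})\le n_{\rm sl}(\mathcal M^{\sqcup r})\le C\Big(n^s_{\rm cd}\big((\mathcal M^\sharp)^{\sqcup r}\big)+\log r\Big).$$
So exact recovery of every edge reduces, at constant cost, to noticing that polynomially many edges have changed.

*Remark:* The computation in §4.2 shows that $\mathcal N(\mathcal G;\gamma)^\sharp\subset\mathcal N(\mathcal G^\sharp;\gamma/\sqrt2)$. Here a graph in $\mathcal G^\sharp$ consists of two copies of some $G\in\mathcal G$, altered only at edges meeting four nodes, and each of its edges lies over an edge of $G$. The degree at most doubles. Treewidth and degeneracy rise by at most four, and the clique and chromatic numbers do not rise.

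For the class studied in [GNS17] and $\gamma\le1/2$, taking $r=p$ gives
$$n_{\rm cd}\big(\mathcal N_{p,d}(\gamma)\big)\le n_{\rm sl}\big(\mathcal N_{p,d}(\gamma)\big)\le C\,n_{\rm cd}\big(\mathcal N_{2p^2,\,2d}(\gamma/\sqrt2)\big).$$
The additive logarithm has been absorbed using [GNS17, Theorem 2], which gives $n_{\rm cd}(\mathcal N_{p,d}(\gamma))\ge c\gamma^{-2}\log p$ for $\gamma\le0.39$. Every lower bound for learning therefore becomes a lower bound for detection. This includes the degree-dependent bound of [WWR10], which has no counterpart in [GNS17].

The reason that Gaussian models escape the obstruction of Theorem 1c is the following inequality. View a dataset as a matrix whose rows are the samples. For $k<N$, let $U$ be uniformly distributed over the $k\times N$ matrices with orthonormal rows. For a Borel function $g$ on $\mathbb R^{k\times p}$, define
$$(D_{k,N}\,g)(X)=\mathbb E_U\,g(UX),\qquad X\in\mathbb R^{N\times p}.$$
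If the rows of $X$ are i.i.d. centred Gaussians, then for every fixed $U$ the rows of $UX$ are i.i.d. with the same law.

**Theorem 3.** *Let $c_0=1536^{-2}$, and let $J$ be a positive integer dividing $n$. Let $P$ be a centred Gaussian in any dimension $p$, and let $g:\mathbb R^{n\times p}\to[0,1]$ satisfy $\mathbb E_{P^{\otimes n}}\,g\ge2e^{-c_0J}$. Then*
$$P^{\otimes4n}\big(D_{n,4n}\,g<e^{-33J}\big)\le e^{-c_0J}.$$

If $g$ is a test with false alarm probability far below $e^{-33J}$, then thresholding $D_{n,4n}\,g$ makes both errors exponentially small in $J$, using only four times as many samples. The operator does not depend on $P$, so this applies to composite hypotheses.

## 4 Proofs

We first give the lemma on disjoint copies that both models use. The Ising results and Theorem 2a come next. The proofs of Theorems 3 and 2b are longer, and come last.

### 4.1 From Many Copies to Few False Alarms

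**Lemma 4.** *Let $\mathcal K$ be a class of Ising or Gaussian models, let $1\le s\le r$, and let $n=n^s_{\rm cd}(\mathcal K^{\sqcup r})$. Put*
$$a=\frac{399}{400s},\qquad\tau=\frac{4\lfloor r/s\rfloor}{s}.$$
*There is a detector for $\mathcal K$, using $Cn$ samples per dataset, that fires with probability at least $a$ on every change and at most $a/\tau$ on every null instance.*

*Proof.* A majority vote gives a detector $\phi$ for $\mathcal K^{\sqcup r}$ that uses $n'=Cn$ samples per dataset and has both error probabilities at most $\epsilon_0=10^{-7}$. We identify a detector with its firing probability given the data.

Let $M_0$ be any finite mixture of laws $P^{\otimes n'}\otimes Q^{\otimes n'}$ over null instances of $\mathcal K$, and let $M_1$ be any such mixture over changes. Both have positive densities. Put $\Lambda=dM_1/dM_0$ and $q=M_1(\Lambda>\tau)$.

The law $M_0^{\otimes r}$ is a mixture over null instances of $\mathcal K^{\sqcup r}$. Choose $s$ disjoint groups $\Gamma_1,\dots,\Gamma_s$ of $b=\lfloor r/s\rfloor$ components each. In every group, replace one uniformly chosen factor by $M_1$. This gives a mixture over $s$-changes, whose density with respect to $M_0^{\otimes r}$ is at least
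$$W=\prod_{j=1}^s\frac1b\sum_{i\in\Gamma_j}\Lambda_i\mathbf 1\{\Lambda_i\le\tau\}.$$
Under $M_0^{\otimes r}$ we have $\mathbb EW=(1-q)^s$ and $\mathbb EW^2\le(1+\tau/b)^s\le e^4$. By Cauchy–Schwarz,
$$\epsilon_0\ge\mathbb E[W(1-\phi)]\ge(1-q)^s-e^2\sqrt{\epsilon_0}.$$
Hence $1-sq\le(1-q)^s\le1/400$, and so $q\ge a$. Since $M_0(\Lambda>\tau)\le q/\tau$, the test $(a/q)\mathbf 1\{\Lambda>\tau\}$ has mean $a$ under $M_1$ and at most $a/\tau$ under $M_0$.

It remains to remove the dependence on $M_0$ and $M_1$. Tests form a convex, weak* compact subset of $L^\infty$. Each instance defines a continuous affine function of the test $\psi$, namely $\mathbb E\psi-a/\tau$ for a null instance and $a-\mathbb E\psi$ for a change. We have shown that every finite convex combination of these functions is non-positive at some $\psi$. (If only one kind of instance occurs, use a constant test.) By the minimax theorem [Sio58], one $\psi$ makes all of them non-positive. $\square$

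### 4.2 Proofs of Theorems 1a and 2a

We use two facts about Ising models.

**(F1)** If $w$ is non-zero and admissible, then so is at least one of $w+\alpha$ and $w-\alpha$. Indeed, if $|w|\le\beta-\alpha$, move away from zero. Otherwise $|w|>2\alpha$, and we may move towards zero.

**(F2)** Let $e=\{u,v\}$. Accept a sample $x$ from $P$ with probability $\exp(\lambda x_ux_v-|\lambda|)$, which is at least $e^{-2|\lambda|}$. The accepted samples are i.i.d. from $P^{e,\lambda}$, independently of the times at which they are accepted.

*Proof of Theorem 1a.* Fix $P\in\mathcal M$ and a pair $e$, and consider $(P,P^{e,\alpha})$ and $(P,P^{e,-\alpha})$. If $\theta_e=0$, both are changes in $\mathcal M^{[\alpha]}$. If $\theta_e\ne0$, then by (F1) at least one is a null instance in $\mathcal M^{[\alpha]}$.

Reduce the detector's error probabilities to $\delta/(2p^2)$ by a majority vote. It then uses $M=Cn_{\rm cd}(\mathcal M^{[\alpha]})\log(p/\delta)$ samples per dataset. Run it on both pairs of models, and declare $e$ a non-edge exactly when it fires on both. This answer is right whenever the detector is right on those pairs that are instances of $\mathcal M^{[\alpha]}$.

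By (F2) and a Chernoff bound, $\lceil2e^{2\alpha}M\rceil$ samples of $P$ yield $M$ samples of $P^{e,\pm\alpha}$, except with probability $e^{-M/4}\le\delta/(2p^2)$. The two datasets in one call come from disjoint batches, and the same batches are reused for all calls. A union bound finishes the proof. $\square$

*Proof of Theorem 2a.* The precision matrix of $Z$ has $2\times2$ blocks $\Theta_{ww'}I_2$. If each $Z_w$ is replaced by $R_wZ_w$ with $R_w$ orthogonal, the blocks become $\Theta_{ww'}R_wR_{w'}^\top$. Compare $P^{uv,+}$ with $P^{uv,-}$.

- Diagonal blocks, and blocks that involve neither $u$ nor $v$, are unchanged in both.
- For $w\notin\{u,v\}$, all four entries of block $(u,w)$ have magnitude $|\Theta_{uw}|/\sqrt2$ in both models. The same holds with $v$ in place of $u$.
- Block $(u,v)$ is $\Theta_{uv}I_2$ in the first model. In the second it is $\Theta_{uv}R^2$, which is antidiagonal.

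Therefore
$$(P^{uv,+},P^{uv,-})\text{ is a change if and only if }\{u,v\}\in G(P).\tag{2}$$
From $4n$ samples of $P$ we can form independent datasets of size $n$ from these two models. A majority vote over $C\log(p/\delta)$ batches and a union bound over pairs finish the proof. $\square$

### 4.3 Proof of Theorem 1b

The first inequality is (1). For the second, apply Lemma 4 with $s=1$ to $\mathcal M^{[2\beta]}$. Run the resulting detector on $2k$ independent batches, and fire if at least $k$ runs fire. This gives a detector $\psi$ that uses $n'=Ckn$ samples per dataset. Its false alarm probability is at most $4^k(4r)^{-k}=r^{-k}$, and its miss probability is at most $4^k400^{-k}\le1/100$.

Fix a pair $e$. For $|\lambda|,|\lambda'|\le\beta$, let $T(\lambda,\lambda')$ be the following procedure. Use (F2), on two disjoint batches of $\lceil200e^{2\beta}n'\rceil$ samples, to draw $n'$ samples from each of $P^{e,\lambda}$ and $P^{e,\lambda'}$. Then run $\psi$. If a batch runs out, stay silent. By Markov's inequality this happens with probability at most $1/100$.

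*Certifying a non-edge.* Issue this certificate if $T(0,\alpha)$ and $T(0,-\alpha)$ both fire. If $\theta_e=0$, it is issued with probability at least $0.96$. If $\theta_e\ne0$, then by (F1) it is issued with probability at most $r^{-k}$.

*Certifying an edge.* Put $\zeta=1/(100\sqrt{n'})$. Let $\mathcal W$ be a $\zeta$-net of the non-zero admissible weights, with $|\mathcal W|\le C(1+\beta)\sqrt{kn}$. For $w\in\mathcal W$, use (F1) to choose $\lambda_w\in\{\pm\alpha\}$ such that $\lambda_w-w$ is non-zero and admissible. Issue the certificate if $T(-w,\lambda_w-w)$ fires for some $w\in\mathcal W$.

If $\theta_e=0$, each of these runs is on a null instance of $\mathcal M^{[2\beta]}$. So the certificate is issued with probability at most $|\mathcal W|r^{-k}$.

If $\theta_e\ne0$, take $w$ within $\zeta$ of $\theta_e$. The two simulated models then have weights at $e$ within $\zeta$ of $0$ and $\lambda_w$. The models with exactly these weights form a change in $\mathcal M^{[2\beta]}$. Moving one weight by at most $\zeta$ gives Kullback–Leibler divergence at most $\zeta^2/2$ per sample, because $x_ux_v$ has variance at most $1$ in every model. By Pinsker's inequality, the simulated data are within total variation $1/100$ of data from this change. So the certificate is issued with probability at least $0.97$.

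Label $e$ when exactly one certificate is issued. All runs reuse the same two batches. Since $r\ge pn$, the probability of any false certificate is at most
$$p^2|\mathcal W|r^{-k}\le C(1+\beta)\sqrt k\,r^{2-k}.$$
This is at most $1/(100r)$ for some $k\le C\log(2+\beta)$. Each pair is then labelled with probability at least $0.95$. The number of samples used is $Ce^{2\beta}kn\le Ce^{3\beta}n$. $\square$

### 4.4 Proof of Theorem 1c

Let $K=\frac12\log r$, $S_1=x_1+x_2+x_3$ and $S_2=x_4+x_5+x_6$. Let $\mathcal M=\{P_1,P_2\}$, where
$$P_j(x)\propto\exp\Big(-K(S_1-S_2)^2+\tfrac K4\big(S_j^2-S_{3-j}^2\big)+x_7S_j\Big).$$
The weights among the first six nodes have magnitude $3K/2$, $2K$ or $5K/2$. For large $r$, these nodes therefore form a clique in every member of $\mathcal M^{[1]}$, and only the neighbours of node $7$ are unknown.

Let $E_j$ be the event $(S_j,S_{3-j})=\pm(3,1)$. In $P_j$, the terms involving $K$ add up to $0$ on $\{S_1=S_2\}$, to $-2K$ on $E_j$, and to $-6K$ on $E_{3-j}$. Elsewhere they add up to at most $-4K$. Hence
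$$P_j(S_1\ne S_2)\le C/r,\qquad P_j(E_j)\ge c/r,\qquad P_j(E_{3-j})\le C/r^3,$$
and every configuration with $S_1=S_2$ has probability at least $c$. Altering one weight by at most $1$ changes probabilities by a factor of at most $e^2$, so these bounds also hold for the modifications of $P_j$.

*Learning.* By symmetry, $P_1$ and $P_2$ have the same partition function, so they coincide on $\{S_1=S_2\}$. Their graphs differ. Any learner with $n$ samples thus errs on one of them with probability at least $\frac12(1-C/r)^n$. This gives $n_{\rm sl}(\mathcal M;1/r)\ge cr\log r$.

*Detection.* By (1), it suffices to show that $n_{\rm ab}(\mathcal M^{[1]};r)\le Cr$. Take $Cr$ samples. If exactly one of $E_1,E_2$ is observed, take its index as the value of $j$. Otherwise abstain on every pair. For suitable $C$ and large $r$, this finds $j$ with probability at least $0.95$, and is wrong with probability $O(r^{-2})$.

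On $\{S_1=S_2\}$, the conditional mean of $x_7$ is $\tanh(S_1+w\cdot x)$. Here $w\in\mathbb R^6$ is the alteration of the weights at node $7$, and has at most one non-zero entry. Except with probability $e^{-cr}$, we can estimate $w\cdot x$ to within $1/4$ at every such $x$. Choose any alteration $w'$ that is allowed for $P_j$ and fits these estimates to within $1/4$.

Any two of the first six coordinates take all four sign patterns on $\{S_1=S_2\}$, so $\|w-w'\|_\infty\le1/2$. Non-zero admissible weights have magnitude at least $1$, so $w$ and $w'$ give the same graph. The probability of a wrong label is $O(r^{-2})$, which is below $1/(100r)$ for large $r$. $\square$

### 4.5 Proof of Theorem 3

Multiplying on the right by a square root of the covariance commutes with multiplying on the left by $U$. So we may assume that $P$ is standard Gaussian. Let $\mu$ denote standard Gaussian measure on matrices of any size, and $\|\cdot\|$ the norm of $L^2(\mu)$.

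Call a function or set on $\mathbb R^{N\times p}$ *invariant* if it is unchanged by $X\mapsto OX$ for every orthogonal $O$. For invariant $F$, let $D^*_{k,N}F$ be its conditional expectation given the first $k$ rows. Both $D_{k,N}\,g$ and $D^*_{k,N}F$ are invariant, and
$$\mathbb E[F\cdot D_{k,N}\,g]=\mathbb E[g\cdot D^*_{k,N}F].\tag{3}$$
Both operators are positive and fix constants. They compose in the natural way: $D_{N,N'}D_{k,N}=D_{k,N'}$ and $D^*_{k,N}D^*_{N,N'}=D^*_{k,N'}$. Below, $D^*$ is only ever applied to invariant functions.

The next lemma, proved in the appendix, compares these operators with Ornstein–Uhlenbeck noise. Let $\mathcal H_m$ be the span of the Hermite polynomials of total degree $m$.

**Lemma 5.** *Let $N=k+h$ and let $T$ be $D_{k,N}$ or $D^*_{k,N}$. If $f\in\mathcal H_m$, then $Tf\in\mathcal H_m$ and*
$$\|Tf\|^2\le\Big(1-\tfrac15\big(1-e^{-mh/N}\big)\Big)\|f\|^2.$$

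#### 4.5.1 A one-step bound

**Lemma 6.** *In the setting of Lemma 5, suppose that $h\le k$. Let $\mu(B)=b\le1/2$, and let $0<y\le1$ satisfy $y^2\le(h/N)\log(1/b)$. Then*
$$\mu\big(T\mathbf 1_B>1-y/512\big)\le b\,e^{-y/256}.$$

*Proof.* The case $b=0$ is trivial. Put $\rho=e^{-h/N}$ and $\sigma=\sqrt{1-\rho^2}$. Since $h/N\le1/2$, we have $\sigma^2\ge h/N$. Let $Y,Y'$ be $\rho$-correlated standard Gaussian matrices. Expanding $\mathbf 1_B=\sum_mf_m$ with $f_m\in\mathcal H_m$, Lemma 5 gives
$$b-\|T\mathbf 1_B\|^2\ge\tfrac15\sum_m(1-\rho^m)\|f_m\|^2=\tfrac15\,\mathbb P(Y\in B,\ Y'\notin B).$$

Borell's theorem [Bor85] states that, among sets of a given Gaussian measure, half-spaces minimise this probability. Write $b=\bar\Phi(t)$ with $t\ge0$, where $\bar\Phi$ is the standard normal tail. For independent standard normals $\xi,\xi'$, the half-space value is
$$\mathbb P(\xi>t,\ \rho\xi+\sigma\xi'\le t)\ge\mathbb P(t<\xi\le t+\sigma)\,\mathbb P(\xi'\le-1)\ge\tfrac5{32}\big(b-\bar\Phi(t+\sigma)\big).$$

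The hazard rate $\eta=-(\log\bar\Phi)'$ is increasing, with $\eta(t)\ge t$ and $\eta(0)^2=2/\pi$. Hence
$$\log(1/b)\le\log2+t\,\eta(t)\le4\eta(t)^2.$$
It follows that $\bar\Phi(t+\sigma)\le be^{-\sigma\eta(t)}\le be^{-y/2}\le b(1-y/4)$. Combining these estimates gives $\|T\mathbf 1_B\|^2\le b(1-y/128)$. By Markov's inequality,
$$\mu\big(T\mathbf 1_B>1-y/512\big)\le b\,\frac{1-y/128}{1-y/256}\le b\,(1-y/256).\qquad\square$$

#### 4.5.2 Iterating the bound

**Lemma 7.** *Let $J$ divide $n$, and let $T$ be $D_{n,2n}$ or $D^*_{n,2n}$. If $\mu(A)\ge1/2$, then*
$$\mu\big(T\mathbf 1_A<e^{-16J}\big)\le e^{-c_0J}.$$

*Proof.* Factor $T=T_{J-1}\cdots T_0$, where each $T_j$ changes the number of rows by $h=n/J$. Every step has $h\le k$ and $h/N\ge1/(2J)$. Put
$$\ell_j=\frac{c_0(j+1)^2}{J},\qquad y_j=\frac{\sqrt{c_0}\,(j+1)}{2J}.$$
Let $B_0=A^c$ and $B_{j+1}=\{T_j\mathbf 1_{B_j}>1-y_j/512\}$. Each $B_{j+1}$ is invariant.

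We claim that $\mu(B_j)\le\min(1/2,e^{-\ell_j})$. This holds for $j=0$. If it holds for some $j<J$, then Lemma 6 applies with $y=y_j$, because $y_j\le1$ and $y_j^2=\ell_j/(4J)$. The claim for $j+1$ follows from
$$\frac{y_j}{256}=\frac{3c_0(j+1)}J\ge\ell_{j+1}-\ell_j.$$
In particular, $\mu(B_J)\le e^{-c_0J}$.

By definition, $T_j\mathbf 1_{B_j^c}\ge(y_j/512)\mathbf 1_{B_{j+1}^c}$. So outside $B_J$,
$$T\mathbf 1_A\ge\prod_{j=0}^{J-1}\frac{y_j}{512}=\Big(\frac{\sqrt{c_0}}{1024}\Big)^J\frac{J!}{J^J}\ge(1536\cdot1024\,e)^{-J}\ge e^{-16J}.\qquad\square$$

#### 4.5.3 Finishing up

Let $B=\{D_{n,2n}\,g<e^{-17J}\}$, which is invariant. Suppose that $\mu(B)\ge1/2$. By Lemma 7, $D^*_{n,2n}\mathbf 1_B\ge e^{-16J}$ outside a set of measure at most $e^{-c_0J}$. Using (3) and $0\le g\le1$,
$$e^{-17J}>\mathbb E[\mathbf 1_B\,D_{n,2n}\,g]=\mathbb E[g\,D^*_{n,2n}\mathbf 1_B]\ge e^{-16J}\big(\mathbb Eg-e^{-c_0J}\big)\ge e^{-17J},$$
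which is a contradiction. So $\mu(B^c)>1/2$, and a second use of Lemma 7 gives
$$D_{n,4n}\,g\ge e^{-17J}D_{2n,4n}\mathbf 1_{B^c}\ge e^{-33J}$$
outside a set of measure at most $e^{-c_0J}$. $\square$

### 4.6 Proof of Theorem 2b

When $s$ is large, Lemma 4 gives a test whose power is only about $1/s$. We first raise the power to the range covered by Theorem 3.

**Lemma 8.** *Let $0<\rho<1$ and $N=\lceil52/\rho^2\rceil\,m$. Let $P$ be a centred Gaussian, and let $g:\mathbb R^{m\times p}\to[0,1]$ have mean $q\ge e^{-m}$ under $P^{\otimes m}$. Then*
$$P^{\otimes N}\big(D_{m,N}\,g\ge q/2\big)\ge q^{2\rho}/8.$$

*Proof.* Again assume that $P$ is standard. Let $U,U'$ be independent uniform $m\times N$ matrices with orthonormal rows. For unit vectors $x$ and $x'$, the quantity $x^\top UU'^\top x'$ is the inner product of two independent uniform unit vectors in $\mathbb R^N$. It exceeds $\rho/2$ with probability at most $e^{-N\rho^2/8}$. A union bound over $1/4$-nets of size at most $9^m$ gives
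$$\mathbb P\big(\|UU'^\top\|_{\rm op}>\rho\big)\le81^me^{-N\rho^2/8}\le e^{-2m}.$$

We use Nelson's hypercontractive inequality [Nel73] in the following form. If $Y,Y'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho$, then $\mathbb E\,g(Y)g(Y')\le\|g\|_{1+\rho}^2$. Here the right side is at most $q^{2/(1+\rho)}\le q^{2-2\rho}$. Taking $Y=UX$ and $Y'=U'X$,
$$\mathbb E(D_{m,N}\,g)^2\le q^{2-2\rho}+e^{-2m}\le2q^{2-2\rho}.$$
Since $\mathbb E\,D_{m,N}\,g=q$, the Paley–Zygmund inequality gives the result. $\square$

Now let $n=n^s_{\rm cd}((\mathcal M^\sharp)^{\sqcup r})$. Placing independent data from one instance in all $r$ components shows that $n_{\rm cd}(\mathcal M^\sharp)\le rn$. So Theorem 2a proves the result for $r$ below any bound depending only on $\varepsilon$, and we may assume that $r$ is large. Put
$$J=\Big\lfloor\frac{\varepsilon\log r}{17}\Big\rfloor,\qquad\rho=\frac{c_0\varepsilon}{100}.$$
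Fix a pair $e=\{u,v\}$. We build a test for $e\in G(P)$ in three steps, none of which depends on $P$.

*Step 1.* Apply Lemma 4 to $\mathcal M^\sharp$, and feed the resulting detector with the instance in (2). This gives a function $g$ of $m\le C(n+\log r)$ samples of $P$, with values in $[0,1]$, such that
$$\mathbb Eg\ge a\ \text{ if }e\in G(P),\qquad\mathbb Eg\le a/\tau\ \text{ if }e\notin G(P).$$
Here $a\ge1/r$ and $\tau\ge2r/s^2\ge2r^{2\varepsilon}$. By adding unused samples, we may assume that $m\ge\log r$ and that $J$ divides $m$.

*Step 2.* Let $N$ be as in Lemma 8, and let $A=\{D_{m,N}\,g\ge a/2\}$. If $e\notin G(P)$, Markov's inequality gives
$$P^{\otimes N}(A)\le2/\tau\le r^{-2\varepsilon}\le e^{-34J}.$$
If $e\in G(P)$, Lemma 8 gives, for large $r$,
$$P^{\otimes N}(A)\ge\tfrac18\,r^{-c_0\varepsilon/50}\ge2e^{-c_0J}.$$

*Step 3.* Using $4N$ samples, declare $e$ an edge if $D_{N,4N}\mathbf 1_A\ge e^{-33J}$. If $e\notin G(P)$, this is wrong with probability at most $e^{-J}$, by Markov's inequality. If $e\in G(P)$, it is wrong with probability at most $e^{-c_0J}$, by Theorem 3.

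For large $r$, a majority vote over $2k$ independent batches is wrong with probability at most $(4e^{-c_0J})^k\le e^{-c_0Jk/2}$. Take $k=\lceil2\log(p^2/\delta)/(c_0J)\rceil$, reuse the batches for all pairs, and apply a union bound. The whole graph is recovered with probability at least $1-\delta$, and the number of samples is
$$8kN\le C_\varepsilon\left\lceil\frac{\log(p/\delta)}{\log r}\right\rceil(n+\log r).\qquad\square$$

## 5 Discussion

A procedure that tells structural changes apart from changes of weight can be used to read off the graph. Large savings over structure learning must therefore come from elsewhere. The possibilities left open are a null hypothesis that fixes the weights, a promise of very many changes, or a class whose detection complexity rises sharply under the enlargements of §2.3. We close with three questions.

1. Can the enlargements be dropped for graph classes closed under relabelling, edge deletion and disjoint union? Remark 4 in §3.1.1 shows that they cannot be dropped for arbitrary classes.

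2. Theorem 1c uses a specially chosen pair of models, with weights of order $\log r$. Does the logarithmic gap also occur for a full class $\mathcal I(\mathcal G;\alpha,\beta)$ with $\alpha$ and $\beta$ fixed?

3. The reductions in Theorem 1a (for bounded $\alpha$) and Theorem 2a run in polynomial time, so they also transfer computational lower bounds from learning to detection. Theorems 1b and 2b use the minimax theorem and are not constructive, and their constants are large. Is there an efficient reduction that loses only a constant factor?

## A Proof of Lemma 5

For fixed $U$, the map $f\mapsto f(U\,\cdot)$ is an isometry that preserves $\mathcal H_m$, so $D_{k,N}$ preserves $\mathcal H_m$. Conditional expectation given the first $k$ rows deletes the Hermite terms that involve the other rows, so it also preserves $\mathcal H_m$. Orthogonal maps preserve each $\mathcal H_m$, so the Hermite components of an invariant function are invariant. The case $m=0$ is trivial, so let $m\ge1$.

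**a) The operator $D^*$.** Let $F\in\mathcal H_m$ be invariant on $\mathbb R^{N\times p}$, with $\|F\|=1$. Choose a normalised Hermite basis element with probability equal to its squared coefficient in $F$. Let $m_i$ be its degree in row $i$. The $m_i$ are exchangeable and sum to $m$. Since $\mathbb Em_1^2\ge\mathbb Em_1m_2$, this gives
$$\mathbb Em_1=m/N,\qquad\mathbb Em_1m_2\le(m/N)^2.\tag{4}$$

We use rotation invariance to bound $\mathbb Em_1^2$. Let $\partial_{ia}$ be the derivative in the entry $x_{ia}$, and let $\partial_{ia}^*=x_{ia}-\partial_{ia}$ be its adjoint. Put $L_{ij}=\sum_{a=1}^p\partial^*_{ia}\partial_{ja}$, so that $L_{ii}$ multiplies a basis element by its degree in row $i$.

Replacing the first two rows $(x_1,x_2)$ by $(x_1+x_2,\,x_1-x_2)/\sqrt2$ preserves $F$ and $\mu$, and turns $L_{11}-L_{22}$ into $L_{12}+L_{21}$. Hence
$$\mathbb E(m_1-m_2)^2=\|(L_{11}-L_{22})F\|^2=\|(L_{12}+L_{21})F\|^2.$$
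The relation $\partial_{1a}\partial^*_{1b}=\partial^*_{1b}\partial_{1a}+\mathbf 1\{a=b\}$ and Cauchy–Schwarz give
$$\|L_{12}F\|^2=\sum_a\|\partial_{2a}F\|^2+\sum_{a,b}\langle\partial_{1b}\partial_{2a}F,\ \partial_{1a}\partial_{2b}F\rangle\le\mathbb Em_2+\mathbb Em_1m_2.$$
The same bound holds for $L_{21}$. Therefore $\mathbb E(m_1-m_2)^2\le4\mathbb Em_1+4\mathbb Em_1m_2$, that is,
$$\mathbb Em_1^2\le2\,\mathbb Em_1+3\,\mathbb Em_1m_2.\tag{5}$$

Let $V=\sum_{i>k}m_i$ and $z=mh/N$. By (4) and (5), $\mathbb EV=z$ and
$$\mathbb EV^2\le2z+(h^2+2h)(m/N)^2\le2z+3z^2.$$
By Cauchy–Schwarz,
$$\mathbb P(V>0)\ge\frac z{2+3z}\ge\frac{\min(1,z)}5\ge\frac{1-e^{-z}}5.$$
Since $\|D^*_{k,N}F\|^2=\mathbb P(V=0)$, this proves the lemma for $D^*$.

**b) The operator $D$.** Let $f\in\mathcal H_m$ and $F=D_{k,N}f$, which is invariant. Put $\kappa=1-(1-e^{-z})/5$. By (3) and part a),
$$\|F\|^2=\langle f,D^*_{k,N}F\rangle\le\sqrt\kappa\,\|f\|\,\|F\|.$$
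Hence $\|F\|^2\le\kappa\|f\|^2$. $\square$
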